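# Primal error bounds, noncritical multipliers and stabilized Newton-type methods for variational and quasi-variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract** When Lagrange multipliers are not unique, fast convergence of Newton-type methods is usually derived from an error bound for the Karush-Kuhn-Tucker system near one particular multiplier. We show that an error bound in the primal variables alone produces suitable multipliers. The setting is that of smooth variational and quasi-variational problems, without symmetry, monotonicity or constraint qualifications. If the primal error bound holds near an isolated solution that has a strictly complementary multiplier, then almost every multiplier is noncritical. For variational problems, the stabilized Newton method then converges quadratically near almost every multiplier. Without strict complementarity, all multipliers can be critical. A reduced system of equations still has an error bound at almost every multiplier, and this extends to an open dense subset of a nonisolated solution set. We obtain a randomized method that needs no dual starting point and converges quadratically, with probability tending to one as the starting point approaches such a solution. The proofs rest on a coincidence theorem for families of singular matrices.

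**Keywords** Stabilized Newton method · quasi-variational inequality · critical multiplier · error bound · quadratic convergence · singular matrix space

**Mathematics Subject Classification** 90C33 · 65K15 · 49J53

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$. We study the quasi-variational problem

$$\text{Find } x\in D(x)\quad\text{such that}\quad\langle F(x),u\rangle\ge0\quad\forall\,u\in\mathcal T(x;D(x)),\tag{1}$$

where $D(x)=\{y\mid g(y,x)\le0\}$ and $\mathcal T$ denotes the tangent cone. It includes the first-order conditions of generalized Nash equilibrium problems. We speak of the *variational case* when $g$ does not depend on its second argument, and then write $g(y)$ and $D$. Throughout,

$$F'\text{ and }g''\text{ exist and are locally Lipschitz-continuous.}\tag{2}$$

Put $h(x)=g(x,x)$, $B(x)=g'_y(x,x)^\top$ and $\Psi(x,\mu)=F(x)+B(x)\mu$. The Karush-Kuhn-Tucker (KKT) system of (1) is

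$$\Psi(x,\mu)=0,\qquad0\le\mu\perp h(x)\le0.\tag{3}$$

Let $\mathcal M(x)$ be the set of those $\mu$ for which (3) holds, and let

$$\sigma(x,\mu)=\big\|\big(\Psi(x,\mu),\ \min\{\mu,-h(x)\}\big)\big\|.$$

Fernández and Solodov [9] extended Wright's stabilized sequential quadratic programming method [19] to the variational case. Their method passes from $(x,\mu)$ to a nearby solution $(y,\lambda)$ of

$$\begin{gathered}0=F(x)+\Psi'_x(x,\mu)(y-x)+B(x)\lambda,\\ 0\le\lambda\perp h(x)+h'(x)(y-x)-\sigma(x,\mu)(\lambda-\mu)\le0.\end{gathered}\tag{4}$$

They proved quadratic convergence near any KKT pair $(\bar x,\bar\mu)$ such that

$$\langle\Psi'_x(\bar x,\bar\mu)u,u\rangle>0\quad\forall\,u\in\mathcal C\setminus\{0\}.\tag{5}$$

Here $\mathcal C$ is the critical cone: $u\in\mathcal C$ if $\langle F(\bar x),u\rangle=0$ and $\langle g_i'(\bar x),u\rangle\le0$ for all active $i$. The analysis follows Fischer [10] and depends on the error bound

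$$\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M(\bar x))=O(\sigma(x,\mu))\quad\text{near }(\bar x,\bar\mu),\tag{6}$$

which [9] also establishes with "$\ne0$" in place of "$>0$" in (5). Property (6) was later shown to be equivalent to noncriticality of $\bar\mu$ [13,15]. We take it as the definition of a *noncritical* multiplier for (1).

Subsequent local theory of stabilized methods also starts from a multiplier that is assumed to be good; see [15] and the recent papers [12,22]. For quasi-variational problems and games, one assumes either regularity of an isolated KKT pair [4,7] or a primal-dual error bound [5,16].

Multipliers, however, belong to the description of the feasible set, while the problem itself is primal. It is therefore natural to ask whether a solution that is stable in the primal sense must have good multipliers. Primal stability does not exclude critical multipliers [18]. Moreover, its characterizations assign a different multiplier to each direction [11], whereas (6) requires one multiplier that serves all directions. For optimization problems with quadratic growth and the Mangasarian-Fromovitz constraint qualification (MFCQ), Anitescu showed that (5) can fail at every multiplier [1]. He recovered superlinear convergence by using subproblems with quadratic constraints [2].

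To state our answer, fix $c>0$ and let $d(x)$ be the solution of the strongly convex problem

$$\min_{d\in\mathbb R^n}\ \langle F(x),d\rangle+\tfrac12\|d\|^2+c\,\big\|\max\{0,\ h(x)+B(x)^\top d\}\big\|_1.\tag{7}$$

Let $S$ be the set of points that have a multiplier with $\|\mu\|_\infty<c$. The *primal error bound* holds on an open set $\mathcal O$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,S)\le\kappa\|d(x)\|\quad\forall\,x\in\mathcal O.\tag{8}$$

Residuals of this kind were used for optimization in [1]. For large $c$, condition (8) holds near a KKT point in each of the following situations (Proposition 1):

- in the variational case, under (5), even if the multiplier is allowed to depend on $u$;
- in the variational case, under MFCQ and upper Lipschitz stability of $\bar x$ with respect to constant perturbations of $F$;
- for convex constraints with a Slater point, under the usual error bound for the projection residual. This covers quasi-variational inequalities whose projection map is a contraction.

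Our main result, Theorem 2, has the following consequence. *If (8) holds near an isolated point $\bar x$ of $S$, and some multiplier is strictly complementary, then almost every multiplier is noncritical.* Without strict complementarity this is false (Example 2). In that case we prove an error bound, at almost every multiplier, for the equations determined by the active constraints. The latter result also holds on an open dense subset of $S\cap\mathcal O$ when solutions are not isolated, as is typical of games with shared constraints.

The difficulty is the lack of symmetry. For symmetric matrices, the passage from direction-dependent multipliers to a single one can be made by the classical argument behind Bertini's theorem. Our matrices are nonsymmetric, and for quasi-variational problems they need not even be square. We replace that argument by a topological one.

Section 2 contains this tool. Section 3 gives sufficient conditions for (8), and Section 4 proves the error bounds. Convergence results and examples are in Section 5.

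We use the following notation. For $x\in S$, let

$$\mathcal I(x)=\{i\mid h_i(x)=0\},\qquad\mathcal J(x)=\{i\mid\mu_i>0\text{ for some }\mu\in\mathcal M(x)\}.$$

A strictly complementary multiplier exists exactly when $\mathcal J(x)=\mathcal I(x)$. An equality constraint can be written as two inequalities, and both then belong to $\mathcal J(x)$. We write $B_{\mathcal J}$ for the columns of $B$ indexed by $\mathcal J$, and identify $\mathbb R^{\mathcal J}$ with the vectors of $\mathbb R^m$ that vanish outside $\mathcal J$. Thus

$$\operatorname{aff}\mathcal M(x)=\{\nu\in\mathbb R^{\mathcal J(x)}\mid\Psi(x,\nu)=0\}.$$

"Almost every multiplier" refers to Lebesgue measure on this affine space, and means the unique multiplier if there is only one. Finite termination at a solution counts as quadratic convergence.

## 2 A coincidence theorem for singular matrix families

We need Hironaka's theorem on elimination of indeterminacies [17, Chapter 3], in the following form. Given a rational map, defined over $\mathbb R$, from affine $k$-space to a projective space, there are a smooth irreducible variety over $\mathbb R$ and a projective birational morphism from it to affine $k$-space such that the composite map is a morphism.

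**Theorem 1** *Let $U\ne\{0\}$ and $V$ be Euclidean spaces. Let $H(\mu):U\to V$ be linear maps that depend polynomially on $\mu\in\mathbb R^k$, none of which is injective. Let $\lambda$ be a continuous map from the unit sphere of $U$ to $\mathbb R^k$ with $\lambda(-u)=\lambda(u)$. Then*

$$H(\lambda(u))u=0\quad\text{for some unit vector }u\in U.$$

*Proof* The case $k=0$ is trivial. Regard $\lambda$ as a map on the projective space $\mathbb P(U)$. By uniform approximation and compactness, we may assume that it is smooth.

Over the field of rational functions of $\mu$, the matrix $H$ has rank less than $\dim U$. Clearing denominators in a kernel vector gives a polynomial map $p:\mathbb R^k\to U$, not identically zero, with $H(\mu)p(\mu)=0$.

Apply Hironaka's theorem to the rational map $\mu\mapsto[p(\mu)]\in\mathbb P(U)$ and take real points. We obtain a smooth $k$-dimensional manifold $X$ without boundary and smooth maps

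$$\pi:X\to\mathbb R^k,\qquad\varphi:X\to\mathbb P(U).$$

The map $\pi$ is proper. It is a diffeomorphism over the complement $\Omega$ of a proper algebraic subset of $\mathbb R^k$, and $\varphi=[p\circ\pi]$ over $\Omega$. In addition,

$$\varphi(y)\subset\ker H(\pi(y))\quad\forall\,y\in X,\tag{9}$$

because this is a Zariski-closed condition that holds on a nonempty open subset of an irreducible variety.

Consider

$$\Theta:X\times[0,1]\to\mathbb R^k,\qquad\Theta(y,t)=\pi(y)-t\lambda(\varphi(y)).$$

Since $\lambda$ is bounded, $\Theta$ is proper. By Sard's theorem, there are points $a\in\Omega$ arbitrarily close to zero that are regular values of $\Theta$ and of its restriction to the boundary.

For such $a$, the set $\Theta^{-1}(a)$ is a compact one-dimensional manifold, so it has an even number of boundary points. Exactly one of them has $t=0$. Hence at least one has $t=1$.

Letting $a\to0$ and using properness, we find $y\in X$ with $\pi(y)=\lambda(\varphi(y))$. By (9), a unit vector on the line $\varphi(y)$ has the required property. □

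**Corollary 1** *Let $\mathcal H$ be an affine space of real square matrices. Suppose that for every $u\ne0$ there is $H\in\mathcal H$ with $\langle Hu,u\rangle\ne0$. Then $\mathcal H$ contains a nonsingular matrix.*

*Proof* Suppose that the determinant vanishes on $\mathcal H$. Scalar multiples of elements of $\mathcal H$ are dense in its linear span $\mathcal L$, so the determinant vanishes on $\mathcal L$.

Let $\lambda(u)$ be the orthogonal projection of $uu^\top$ onto $\mathcal L$ in the Frobenius inner product. Theorem 1 gives a unit vector $u$ with $\lambda(u)u=0$. Then

$$\|\lambda(u)\|_F^2=\langle\lambda(u),uu^\top\rangle_F=\langle\lambda(u)u,u\rangle=0.$$

Thus $uu^\top$ is orthogonal to $\mathcal L$, contrary to the assumption. □

For symmetric matrices, Corollary 1 follows by differentiating $H(\mu)p(\mu)=0$ and multiplying by $p(\mu)^\top$. This is Bertini's argument, and it requires the left and right kernels to agree.

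Theorem 1 does have topological content. For $H(\mu)u=\mu\times u$ in $\mathbb R^3$, it says that the tangent field $\lambda(u)\times u$ on the sphere has a zero.

## 3 The primal error bound

Let $Y=[0,c]^m$. The dual of (7) is

$$\max_{\mu\in Y}\ \psi(x,\mu),\qquad\psi(x,\mu)=\langle\mu,h(x)\rangle-\tfrac12\|\Psi(x,\mu)\|^2.\tag{10}$$

Every solution $\mu$ of (10) satisfies

$$d(x)=-\Psi(x,\mu),\qquad\mu\in\operatorname*{arg\,max}_{\nu\in Y}\ \langle\nu,\ h(x)+B(x)^\top d(x)\rangle.\tag{11}$$

As $x\to\bar x$, every accumulation point of solutions of (10) solves (10) at $\bar x$. In particular, $d$ is continuous.

If $\bar x\in S$, then $\psi(\bar x,\cdot)\le0$ on $Y$, with equality exactly on $\mathcal M(\bar x)\cap Y$. This set is therefore the dual solution set at $\bar x$, and $d(\bar x)=0$.

**Proposition 1** *Let $\mathcal M(\bar x)\ne\emptyset$. Each of the following conditions implies that, for every sufficiently large $c$, (8) holds on a neighborhood of $\bar x$.*

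*(a) The problem is variational, and for each $u\in\mathcal C\setminus\{0\}$ there is $\mu\in\mathcal M(\bar x)$ with $\langle\Psi'_x(\bar x,\mu)u,u\rangle>0$.*

*(b) The problem is variational, MFCQ holds at $\bar x$, and for small $v$ all solutions $x$ near $\bar x$ of (1) with $F-v$ in place of $F$ satisfy $\|x-\bar x\|=O(\|v\|)$.*

*(c) The functions $g_i(\cdot,x)$ are convex, $g(y,\bar x)<0$ for some $y$, and near $\bar x$ the distance from $x$ to the solution set of (1) is $O(\|x-\Pi_{D(x)}(x-F(x))\|)$, where $\Pi$ denotes projection.*

*In cases (a) and (b), $\bar x$ is isolated in $S$.*

*Proof* (a) By compactness, finitely many multipliers suffice for all unit vectors of $\mathcal C$. Take $c$ larger than their norms and such that $\bar x\in S$. We show that $\|x-\bar x\|=O(\|d(x)\|)$.

Otherwise there are $x^k=\bar x+t_ku^k$ with $t_k\downarrow0$, $u^k\to u$, $\|u\|=1$ and $d^k=d(x^k)=o(t_k)$. We may assume that corresponding dual solutions $\mu^k$ converge to some $\mu\in\mathcal M(\bar x)\cap Y$. By (11), $\mu^k$ eventually vanishes outside $\mathcal I=\mathcal I(\bar x)$, so we discard the inactive constraints. With $A=g'(\bar x)$ and $q=\frac12g''(\bar x)[u,u]$, we have

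$$z^k:=g(x^k)+g'(x^k)d^k=As^k+t_k^2q+o(t_k^2),$$

where $s^k=x^k+d^k-\bar x=t_ku+o(t_k)$. We now use three times the fact that $\mu^k$ maximizes $\langle\cdot,z^k\rangle$ over $Y$.

First, $\mu$ maximizes $\langle\cdot,Au\rangle$ over $Y$. This function equals $-\langle F(\bar x),u\rangle$ on all of $\mathcal M(\bar x)$. A multiplier with components less than $c$ therefore maximizes it too. It follows that $Au\le0$ and that the maximum is zero. Thus $u\in\mathcal C$.

Second, let $\nu\in\mathcal M(\bar x)\cap Y$. For large $k$ we have $\mu^k+(\nu-\mu)/2\in Y$, so $\langle\nu-\mu,z^k\rangle\le0$. Since $A^\top(\nu-\mu)=0$, this gives $\langle\nu-\mu,q\rangle\le0$. Hence $\mu$ maximizes $\langle\Psi'_x(\bar x,\cdot)u,u\rangle$ over $\mathcal M(\bar x)\cap Y$, and so $\langle\Psi'_x(\bar x,\mu)u,u\rangle>0$.

Third, the equation $\Psi(x^k,\mu^k)=-d^k$ gives $A^\top(\mu^k-\mu)=-t_k\Psi'_x(\bar x,\mu)u+o(t_k)$. Consequently,

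$$0\le\langle\mu^k-\mu,z^k\rangle=-t_k^2\langle\Psi'_x(\bar x,\mu)u,u\rangle+o(t_k^2),$$

which is a contradiction.

(b) Take $c$ larger than the norm of every multiplier. For $x$ near $\bar x$, a dual solution $\mu$ then has all components less than $c$. With $d=d(x)$, (11) gives $0\le\mu\perp g(x)+g'(x)d\le0$.

Let $D_1$ be the intersection of $D$ with the closed unit ball about $\bar x$. There is a constant $C$ such that, for $y\in D_1$,

$$\langle F(x)+d,\ y-x-d\rangle=-\langle\mu,\ g(x)+g'(x)(y-x)\rangle\ge-C\|y-x\|^2.$$

Therefore

$$\phi(y):=\langle F(x)+d,\ y-x-d\rangle+(C+1)\|y-x\|^2\ge\|y-x\|^2\quad\forall\,y\in D_1.$$

By MFCQ, $\operatorname{dist}(x+d,D)=O(\|d\|^2)$. The minimum of $\phi$ on $D_1$ is thus $O(\|d\|^2)$, and a minimizer $y$ satisfies $\|y-x\|=O(\|d\|)$. This point is interior to the ball, so it solves (1) for $F-v$, where

$$v=F(y)-F(x)-d-2(C+1)(y-x)=O(\|d\|).$$

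The stability assumption gives $\|x-\bar x\|=O(\|d\|)$.

(c) By the Slater condition, the multipliers of the projection problems are uniformly bounded for $x$ near $\bar x$. Take $c$ above this bound. Then $S$ agrees near $\bar x$ with the solution set of (1). Moreover, $e=\Pi_{D(x)}(x-F(x))-x$ minimizes the exact penalty function

$$\phi(e)=\langle F(x),e\rangle+\tfrac12\|e\|^2+c\,\|\max\{0,g(x+e,x)\}\|_1.$$

Let $\ell$ be the objective in (7), and $d=d(x)$. Convexity gives $\ell\le\phi$, whence

$$\ell(d)+\tfrac12\|e-d\|^2\le\ell(e)\le\phi(e)\le\phi(d)\le\ell(d)+O(\|d\|^2).$$

Thus $\|e\|=O(\|d\|)$, and (8) follows. □

## 4 Error bounds at almost every multiplier

For $x\in S$, with $\mathcal I=\mathcal I(x)$ and $\mathcal J=\mathcal J(x)$, define the subspaces

$$N(x,\mu)=\{u\mid h'_{\mathcal I}(x)u=0,\ \ \Psi'_x(x,\mu)u\in\operatorname{im}B_{\mathcal J}(x)\},\qquad L(x)=\bigcap_{\mu\in\mathcal M(x)}N(x,\mu).$$

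Since $\Psi'_x$ is affine in $\mu$, the intersection is unchanged if it is taken over $\operatorname{aff}\mathcal M(x)$. As in [11], we also consider the multipliers selected by a direction:

$$\Lambda(x,u)=\operatorname*{arg\,max}\{\langle\nu,h''(x)[u,u]\rangle\mid\nu\in\mathcal M(x)\cap Y\}.$$

Note that $\Lambda(x,-u)=\Lambda(x,u)$. This symmetry is what makes Theorem 1 applicable. We first extract the directional information contained in (8).

**Lemma 1** *Suppose that (8) holds and $x\in S\cap\mathcal O$. If $u\in N(x,\mu)$ for some $\mu\in\Lambda(x,u)$, then $\operatorname{dist}(x+tu,S)=o(t)$ as $t\downarrow0$.*

*Proof* Put $x_t=x+tu$, $q=\frac12h''(x)[u,u]$ and $\alpha=\langle\mu,q\rangle$. Then $h_{\mathcal I}(x_t)=t^2q_{\mathcal I}+o(t^2)$. Choose $\eta\in\mathbb R^{\mathcal J}$ with $\Psi'_x(x,\mu)u+B(x)\eta=0$. Since $x\in S$ and $\mathcal M(x)$ is convex, there is $\mu^\circ\in\mathcal M(x)$ with $0<\mu_i^\circ<c$ for all $i\in\mathcal J$.

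Fix $\varepsilon\in(0,1)$. For small $t$, the vector $\nu_t=(1-\varepsilon)\mu+\varepsilon\mu^\circ+t\eta$ belongs to $Y\cap\mathbb R^{\mathcal J}$, and

$$\Psi(x_t,\nu_t)=t\varepsilon\big(\Psi'_x(x,\mu^\circ)-\Psi'_x(x,\mu)\big)u+o(t).$$

Let $\mu_t$ solve (10) at $x_t$. Comparing it with $\nu_t$, and then letting $\varepsilon\to0$, gives

$$\liminf_{t\downarrow0}\ t^{-2}\psi(x_t,\mu_t)\ge\alpha.$$

On the other hand, accumulation points of $\mu_t$ lie in $\mathcal M(x)\cap Y$, and $h_i(x_t)<0$ for $i\notin\mathcal I$. Since $\mu\in\Lambda(x,u)$, we obtain

$$\limsup_{t\downarrow0}\ t^{-2}\langle\mu_t,h(x_t)\rangle\le\alpha.$$

By (10) and (11),

$$\tfrac12\|d(x_t)\|^2=\langle\mu_t,h(x_t)\rangle-\psi(x_t,\mu_t)=o(t^2).$$

Now apply (8). □

Let $S^\circ$ be the set of points of $S\cap\mathcal O$ that have a neighborhood in $S$ on which

$$\mathcal I(x),\qquad\mathcal J(x),\qquad\operatorname{rank}B_{\mathcal J(x)}(x),\qquad\dim L(x)$$

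are constant. Every isolated point of $S\cap\mathcal O$ belongs to $S^\circ$. Nothing is required of ranks at points outside $S$.

**Proposition 2** *The set $S^\circ$ is relatively open and dense in $S\cap\mathcal O$. Near any $\bar x\in S^\circ$, the set $S$ is closed, and there is $C>0$ such that*

$$\operatorname{dist}(\nu,\operatorname{aff}\mathcal M(x))\le C\|\Psi(x,\nu)\|\quad\forall\,\nu\in\mathbb R^{\mathcal J},\ \ \forall\,x\in S\text{ near }\bar x.\tag{12}$$

*Moreover, $\mathcal T(\bar x;S)\subset L(\bar x)$.*

*Proof* The sign of a continuous function is locally constant on an open dense subset of its domain. Hence there is a relatively open dense set $S_1\subset S\cap\mathcal O$ on which the signs of all $h_i$, and of all minors of $[B(x)\ \ F(x)]$, are locally constant.

On $S_1$, the set $\mathcal I(x)$ and the ranks of all submatrices are locally constant. So are the sign patterns of kernel vectors of $[B(x)\ \ F(x)]$. Indeed, each kernel vector is a sum, without cancellation, of kernel vectors of minimal support, and the signs of these are given by Cramer's rule. Therefore $\mathcal J(x)$ is locally constant too.

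Let $\bar x\in S_1$. For $x\in S$ near $\bar x$, we have $F(x)\in\operatorname{im}B_{\mathcal J}(x)$, and the pseudoinverse of $B_{\mathcal J}(x)$ is bounded. This proves (12).

Apply (12) to a multiplier $\mu^\circ\in\mathcal M(\bar x)\cap(0,c)^{\mathcal J}$. It shows that all points of $S$ near $\bar x$ have multipliers in a fixed compact subset of $(0,c)^{\mathcal J}$. Thus $S$ is closed near $\bar x$.

Suppose that $x^k\to\bar x$ in $S$, $u^k\in L(x^k)$ and $u^k\to u$. By (12), each $\mu\in\mathcal M(\bar x)$ is a limit of points of $\operatorname{aff}\mathcal M(x^k)$. The subspaces $\operatorname{im}B_{\mathcal J}(x^k)$ converge to $\operatorname{im}B_{\mathcal J}(\bar x)$. Hence $u\in L(\bar x)$. The integer-valued function $\dim L$ is therefore upper semicontinuous on $S_1$, and so it is locally constant on an open dense subset. This proves that $S^\circ$ is dense. It is open by definition.

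The proofs of (12) and of closedness used only the constancy of $\mathcal I$, $\mathcal J$ and $\operatorname{rank}B_{\mathcal J}$. They thus apply at every point of $S^\circ$.

Finally, let $x^k=\bar x+t_ku+o(t_k)\in S$ with $t_k\downarrow0$, and let $\mu\in\mathcal M(\bar x)$. By (12), there are $\nu^k\in\mathbb R^{\mathcal J}$ with $\Psi(x^k,\nu^k)=0$ and $\nu^k-\mu=O(t_k)$. Expanding this equation and $h_{\mathcal I}(x^k)=0$ gives $u\in N(\bar x,\mu)$. □

**Lemma 2** *Let $G$ be continuously differentiable, and let $\Sigma\subset G^{-1}(0)$ be closed near $\bar w\in\Sigma$. Suppose that, for $w\in\Sigma$ near $\bar w$, the rank of $G'(w)$ is constant and $\ker G'(w)\subset\mathcal T(w;\Sigma)$. Then $\operatorname{dist}(w,\Sigma)=O(\|G(w)\|)$ near $\bar w$.*

*Proof* Let $\hat w$ be a point of $\Sigma$ nearest to $w$. The vector $w-\hat w$ has nonpositive inner product with every element of $\mathcal T(\hat w;\Sigma)$, so it is orthogonal to $\ker G'(\hat w)$. By constancy of the rank, the nonzero singular values of $G'(\hat w)$ are at least some fixed $\gamma>0$. Therefore $\|G(w)\|\ge\gamma\|w-\hat w\|-o(\|w-\hat w\|)$. □

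Given $\bar x$, let $\mathcal I=\mathcal I(\bar x)$ and $\mathcal J=\mathcal J(\bar x)$, and define the *reduced KKT mapping*

$$G(x,\nu)=\big(\Psi(x,\nu),\ h_{\mathcal I}(x)\big),\qquad(x,\nu)\in\mathbb R^n\times\mathbb R^{\mathcal J}.\tag{13}$$

If $\bar\mu\in\mathcal M(\bar x)$ and $\bar\mu_{\mathcal J}>0$, then all zeros of $G$ near $(\bar x,\bar\mu)$ solve (3).

**Theorem 2** *Assume (2) and (8), and let $\bar x\in S^\circ$. There is a polynomial $\omega$, not identically zero on $\mathcal M(\bar x)$, such that every $\bar\mu\in\mathcal M(\bar x)$ with $\omega(\bar\mu)\ne0$ has the following properties.*

*(i) $\bar\mu_{\mathcal J}>0$ and $N(\bar x,\bar\mu)=L(\bar x)=\mathcal T(\bar x;S)$.*

*(ii) Near $(\bar x,\bar\mu)$,*

$$\operatorname{dist}(w,G^{-1}(0))=O(\|G(w)\|).\tag{14}$$

*(iii) If $\mathcal J=\mathcal I$, the distance from $(x,\mu)$ to the solution set of (3) is $O(\sigma(x,\mu))$ near $(\bar x,\bar\mu)$. If also $\bar x$ is isolated in $S$, then $\bar\mu$ is noncritical.*

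*In particular, these properties hold for almost every multiplier.*

*Proof* (i) Lemma 1 and Proposition 2 give $L(\bar x)=\mathcal T(\bar x;S)$. Let $U$ be a complement of $L(\bar x)$ in $\ker h'_{\mathcal I}(\bar x)$, and let $P$ be the orthogonal projector onto $(\operatorname{im}B_{\mathcal J}(\bar x))^\perp$. Define

$$H(\mu)=P\,\Psi'_x(\bar x,\mu)|_U.$$

We claim that $H(\mu)$ is injective for some $\mu\in\operatorname{aff}\mathcal M(\bar x)$.

Suppose not; then $U\ne\{0\}$. For $\varepsilon>0$ and a unit vector $u\in U$, let $\lambda_\varepsilon(u)$ be the unique maximizer of

$$\langle\nu,h''(\bar x)[u,u]\rangle-\varepsilon\|\nu\|^2\quad\text{over }\nu\in\mathcal M(\bar x)\cap Y.$$

The map $\lambda_\varepsilon$ is continuous and even. Identify $\operatorname{aff}\mathcal M(\bar x)$ with some $\mathbb R^k$. Theorem 1 gives a unit vector $u_\varepsilon\in U$ with $H(\lambda_\varepsilon(u_\varepsilon))u_\varepsilon=0$.

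Let $\varepsilon\to0$ along a suitable sequence. We obtain a unit vector $u\in U$ and $\mu\in\Lambda(\bar x,u)$ with $H(\mu)u=0$, that is, $u\in N(\bar x,\mu)$. By Lemma 1, $u\in\mathcal T(\bar x;S)=L(\bar x)$. This contradicts the choice of $U$ and proves the claim.

Now set

$$\omega(\mu)=\det\big(H(\mu)^\top H(\mu)\big)\prod_{i\in\mathcal J}\mu_i,$$

with empty determinants and products equal to one. No factor vanishes identically on $\operatorname{aff}\mathcal M(\bar x)$, so $\omega$ is nonzero almost everywhere on $\mathcal M(\bar x)$. If $\omega(\bar\mu)\ne0$, then $\bar\mu_{\mathcal J}>0$ and $N(\bar x,\bar\mu)\cap U=\{0\}$. Since $L(\bar x)\subset N(\bar x,\bar\mu)\subset L(\bar x)\oplus U$, assertion (i) follows.

(ii) Let $\bar w=(\bar x,\bar\mu)$ and

$$\Sigma=\{(x,\nu)\mid x\in S\text{ near }\bar x,\ \ \nu\in\operatorname{aff}\mathcal M(x)\}.$$

By Proposition 2, this subset of $G^{-1}(0)$ is closed near $\bar w$. For $w=(x,\nu)\in\Sigma$, the definition of $S^\circ$ and assertion (i) give

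$$\begin{aligned}\dim\ker G'(w)&=\dim N(x,\nu)+\dim\ker B_{\mathcal J}(x)\\&\ge\dim L(x)+\dim\ker B_{\mathcal J}(x)=\dim\ker G'(\bar w).\end{aligned}$$

The opposite inequality holds near $\bar w$ by continuity of $G'$. Thus $G'$ has constant rank on $\Sigma$ near $\bar w$, and $N(x,\nu)=L(x)$ there.

Take $(u,\eta)\in\ker G'(w)$ at such a point. Then $u\in L(x)$, so Lemma 1 gives points $x_t=x+tu+o(t)$ in $S$. Since $\Psi(x_t,\nu+t\eta)=o(t)$, estimate (12) gives $\nu_t=\nu+t\eta+o(t)$ with $(x_t,\nu_t)\in\Sigma$. Hence $(u,\eta)\in\mathcal T(w;\Sigma)$. Lemma 2 yields

$$\operatorname{dist}(w,\Sigma)=O(\|G(w)\|),\tag{15}$$

which implies (14).

(iii) Let $\mathcal J=\mathcal I$. Near $(\bar x,\bar\mu)$, the minimum in $\sigma$ selects $-h_i(x)$ for $i\in\mathcal I$ and $\mu_i$ for $i\notin\mathcal I$. Both $\|G(x,\mu_{\mathcal I})\|$ and $\|\mu-\mu_{\mathcal I}\|$ are therefore $O(\sigma(x,\mu))$, and the first assertion follows from (15). If $\bar x$ is isolated, $\Sigma$ agrees near $\bar w$ with $\{\bar x\}\times\mathcal M(\bar x)$, which gives (6). □

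There is a simple partial converse. Suppose that $\mathcal M(\bar x)\subset[0,c)^m$ and that every multiplier is noncritical. For $x$ near $\bar x$, solutions $\mu$ of (10) are close to $\mathcal M(\bar x)$, and (11) gives $\sigma(x,\mu)=O(\|d(x)\|)$. Compactness and (6) then give (8). For an isolated solution with multipliers in $[0,c)^m$ and $\mathcal J=\mathcal I$, we thus have

$$\text{all multipliers noncritical}\ \Longrightarrow\ \text{primal error bound}\ \Longrightarrow\ \text{almost all multipliers noncritical}.$$

We next return to the two-sided second-order condition of [9]. Both the multiplier and the sign may now depend on the direction, and (8) is not assumed.

**Theorem 3** *In the variational case, assume (2) and let $\mathcal M(\bar x)\ne\emptyset$. Suppose that*

$$\forall\,u\in\ker g'_{\mathcal I}(\bar x)\setminus\{0\}\quad\exists\,\mu\in\mathcal M(\bar x):\quad\langle\Psi'_x(\bar x,\mu)u,u\rangle\ne0.\tag{16}$$

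*Then almost every $\bar\mu\in\mathcal M(\bar x)$ satisfies $\bar\mu_{\mathcal J}>0$, $N(\bar x,\bar\mu)=\{0\}$ and (14). If $\mathcal J=\mathcal I$, almost every multiplier is noncritical.*

*Proof* Let $U=\ker g'_{\mathcal I}(\bar x)$, with orthogonal projector $P$. By Corollary 1, the polynomial $\det(P\Psi'_x(\bar x,\mu)|_U)$ does not vanish identically on $\operatorname{aff}\mathcal M(\bar x)$. Wherever it is nonzero we have $N(\bar x,\mu)=\{0\}$, because $\operatorname{im}B_{\mathcal J}(\bar x)\subset U^\perp$.

At these points $\ker G'=\{0\}\times\ker B_{\mathcal J}(\bar x)$. Lemma 2 therefore applies to $\Sigma=\{\bar x\}\times\operatorname{aff}\mathcal M(\bar x)$ and gives (15). The last assertion follows as in Theorem 2(iii). □

## 5 Convergence results

We begin with iteration (4), without any modification. For optimization, its convergence near a strictly complementary noncritical multiplier is due to Izmailov and Solodov [15]. We include a short proof that does not use symmetry.

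**Theorem 4** *In the variational case, assume (2), and let $\bar x$ have a strictly complementary multiplier. Suppose that either $\bar x$ is isolated in $S$ and (8) holds near it, or (16) holds.*

*Then, for almost every $\bar\mu\in\mathcal M(\bar x)$ and every $(x^0,\mu^0)$ sufficiently close to $(\bar x,\bar\mu)$, each subproblem (4) has a unique solution near $(\bar x,\bar\mu)$, unless the current iterate already solves (3). These solutions converge quadratically to a point of $\{\bar x\}\times\mathcal M(\bar x)$.*

*Proof* Take $\bar\mu$ as in Theorem 2 or Theorem 3, so that $\bar\mu_{\mathcal I}>0$ and $N(\bar x,\bar\mu)=\{0\}$. Let $(x,\mu)$ be near $(\bar x,\bar\mu)$, with $\sigma=\sigma(x,\mu)>0$. Put $w=(x,\mu_{\mathcal I})$, and let $\hat w$ be its projection onto $\{\bar x\}\times\operatorname{aff}\mathcal M(\bar x)$. By (6), both $\|w-\hat w\|$ and $\|\mu-\mu_{\mathcal I}\|$ are $O(\sigma)$.

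A point $(y,\lambda)$ near $(\bar x,\bar\mu)$ solves (4) if and only if $\lambda$ vanishes outside $\mathcal I$ and $\Delta=(y-x,\lambda_{\mathcal I}-\mu_{\mathcal I})$ satisfies

$$W\Delta=-G(w),\qquad W=\begin{bmatrix}\Psi'_x(x,\mu)&g'_{\mathcal I}(x)^\top\\ g'_{\mathcal I}(x)&-\sigma I\end{bmatrix}=G'(\hat w)+O(\sigma).$$

Let $Z=\{0\}\times\ker g'_{\mathcal I}(\bar x)^\top$. The matrix $G'(\hat w)$ vanishes on $Z$ and has its image in $Z^\perp$. Since $N(\bar x,\bar\mu)=\{0\}$, its restriction to $Z^\perp$ has a uniformly bounded inverse. In the decomposition $Z^\perp\oplus Z$, we therefore have

$$W_{11}^{-1}=O(1),\qquad W_{12}=O(\sigma),\qquad W_{21}=O(\sigma),\qquad W_{22}=-\sigma I.$$

The two components of $G(w)=G'(\hat w)(w-\hat w)+O(\sigma^2)$ are $O(\sigma)$ and $O(\sigma^2)$, respectively. Eliminating the first component of $\Delta$ gives

$$\big(-\sigma I+O(\sigma^2)\big)\Delta_2=O(\sigma^2).$$

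Thus $\Delta$ exists, is unique, and is $O(\sigma)$. By (2) and (4), $\sigma(y,\lambda)=O(\sigma^2)$.

If the initial residual is small, induction shows that the iterates stay in the neighborhood and converge to a KKT pair. The distance from an iterate to the limit is bounded above and below by constant multiples of its residual. The rate is therefore quadratic. □

For the general problem (1), we stabilize the Newton iteration for (13) in the Levenberg-Marquardt manner:

$$w^{k+1}=w^k-\big(G'(w^k)^\top G'(w^k)+\|G(w^k)\|^2I\big)^{-1}G'(w^k)^\top G(w^k).\tag{17}$$

We use the following known result [8,23]. Suppose that $G'$ is locally Lipschitz-continuous and (14) holds near a zero $\bar w$. Then iterates started close enough to $\bar w$ remain in any prescribed neighborhood of it and converge quadratically to a zero of $G$.

It remains to find $\mathcal I$, $\mathcal J$ and a suitable multiplier from a primal point. Identification by a power of a residual comes from [6]. Reduction to equations was used in [14,21], and Wright [20] moved the multiplier estimate away from the relative boundary of the multiplier set. Theorem 2 allows us simply to draw the estimate at random.

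**Algorithm 1** Given $x^0$, compute $\theta=\|d(x^0)\|^{1/2}$, and stop if $\theta=0$.

1. Set $\mathcal I^0=\{i\mid h_i(x^0)\ge-\theta\}$.
2. Draw $\mu^0$ uniformly from the convex set $Q=\{\mu\in[0,c]^{\mathcal I^0}\mid\|\Psi(x^0,\mu)\|\le\theta\}$.
3. Set $\mathcal J^0=\{i\mid\mu_i^0>\sqrt\theta\}$.
4. Form (13) with $\mathcal I^0$ and $\mathcal J^0$, and apply (17) from $(x^0,\mu^0_{\mathcal J^0})$.

**Theorem 5** *Assume (2) and (8), and let $\bar x\in S^\circ$; in particular, $\bar x$ may be any isolated point of $S\cap\mathcal O$. For every $\varepsilon>0$ there is a neighborhood of $\bar x$ such that the following holds for each $x^0$ in it.*

*Algorithm 1 is well defined. If it stops because $\theta=0$, then $x^0\in S$. Otherwise, with probability at least $1-\varepsilon$, it converges quadratically to a solution of (3).*

*Proof* By Proposition 2, for $x^0$ near $\bar x$ there is a nearest point $\hat x\in S$. By (8), $\|x^0-\hat x\|\le\kappa\theta^2$. This settles the case $\theta=0$, so let $\theta>0$.

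As $x^0\to\bar x$, we have $\theta\to0$ and $\hat x\to\bar x$. Since $h_{\mathcal I}(x^0)=O(\theta^2)$, it follows that $\mathcal I^0=\mathcal I$ for $x^0$ close enough. If $\mathcal I$ is empty, Theorem 2 and the cited result on (17) finish the proof. Assume from now on that it is not.

Let $\omega$ be the polynomial of Theorem 2, of degree at most $r$, where $r\ge1$. Choose $\mu^*\in\mathcal M(\bar x)\cap(0,c)^{\mathcal J}$ with $\omega(\mu^*)\ne0$. By (12), there are $\hat\mu\in\mathcal M(\hat x)\cap Y$ tending to $\mu^*$, and $\|\Psi(x^0,\hat\mu)\|=O(\theta^2)<\theta$. Hence $Q$ has nonempty interior in $\mathbb R^{\mathcal I}$, and

$$\sup_Q|\omega|\ge a:=|\omega(\mu^*)|/2.$$

The Brudnyi-Ganzburg inequality [3] states that, for a convex body $Q$ of dimension at most $m$ and a subset $E$ of positive measure,

$$\sup_Q|\omega|\le\Big(\frac{4m\operatorname{vol}Q}{\operatorname{vol}E}\Big)^r\sup_E|\omega|.$$

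The probability that $|\omega(\mu^0)|\le\delta$ is therefore at most $4m(\delta/a)^{1/r}$. Fix $\delta>0$ for which this is at most $\varepsilon$.

By compactness, the distance from points of $Q$ to $\mathcal M(\bar x)\cap Y$ tends to zero uniformly as $x^0\to\bar x$. Thus, on the event $|\omega(\mu^0)|>\delta$, the vector $\mu^0$ is uniformly close to the compact set

$$\mathcal M_\delta=\{\mu\in\mathcal M(\bar x)\cap Y\mid|\omega(\mu)|\ge\delta/2\}.$$

On this set the components indexed by $\mathcal J$ are bounded away from zero. Hence $\mathcal J\subset\mathcal J^0$.

For the reverse inclusion, suppose that $\eta\in\ker B_{\mathcal I}(\bar x)$ has $\eta_{\mathcal I\setminus\mathcal J}\ge0$. Then $\mu^*+t\eta$ is a multiplier for small $t>0$, so $\eta_{\mathcal I\setminus\mathcal J}=0$. By Motzkin's theorem of the alternative, there is $p$ with

$$B_{\mathcal J}(\bar x)^\top p=0,\qquad B_{\mathcal I\setminus\mathcal J}(\bar x)^\top p>0.$$

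Let $\hat p$ be the projection of $p$ onto $\ker B_{\mathcal J}(\hat x)^\top$. Constancy of the rank along $S$ gives $\hat p\to p$. Since $F(\hat x)\in\operatorname{im}B_{\mathcal J}(\hat x)$,

$$\sum_{i\in\mathcal I\setminus\mathcal J}\mu_i^0\,\big(B(\hat x)^\top\hat p\big)_i=\langle\hat p,\Psi(\hat x,\mu^0)\rangle=O(\theta).$$

Therefore $\mu^0_{\mathcal I\setminus\mathcal J}=O(\theta)$, and $\mathcal J^0=\mathcal J$.

By Theorem 2(ii), each point of $\{\bar x\}\times\mathcal M_\delta$ has an open neighborhood from which (17) converges quadratically to a solution of (3). The union of these neighborhoods contains all points sufficiently close to this compact set. On the event considered, it thus contains $(x^0,\mu^0_{\mathcal J})$ whenever $x^0$ is close enough to $\bar x$. □

In the variational case with $\bar x$ isolated and $\mathcal J=\mathcal I$, the same proof and Theorem 4 allow Steps 3 and 4 to be replaced by iteration (4), started at $(x^0,\mu^0)$.

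These results apply when (5) fails for every multiplier and with either sign. For instance, take the equality constraints $x_1^2-x_2^2=0$ and $x_1x_2=0$ in $\mathbb R^2$, and any $F$ satisfying (2) with $F(0)=0$ and $\operatorname{tr}F'(0)=0$. At $\bar x=0$ we have $\mathcal C=\mathbb R^2$, and every matrix $\Psi'_x(0,\mu)$ has trace zero. Nevertheless, the condition of Proposition 1(a) holds, because the two constraint functions have no common nonzero root.

We close with examples showing that the restrictions in our statements are needed.

**Example 1** ("Almost every" cannot be replaced by "every".) Let $F(x)=(x_1,\ x_2-1)$ and

$$g(y,x)=\big(y_2+y_1^2,\ \ y_2-2x_1y_1-x_1^2\big).$$

The second constraint follows from the first, so $D(x)$ is constant. The projection residual equals $x$, and Proposition 1(c) applies at $\bar x=0$. The multiplier set is the unit simplex, and

$$\Psi(x,\mu)=\big(x_1(1+2\mu_1-2\mu_2),\ \ x_2-1+\mu_1+\mu_2\big).$$

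For $\bar\mu=(1/4,3/4)$ we have $\sigma((t,0),\bar\mu)=O(t^2)$. This multiplier is critical.

**Example 2** (Without strict complementarity, all multipliers can be critical.) For $x\in\mathbb R^5$, write $a=x_1+x_2$ and $b=x_3+x_4$. Consider the variational problem with

$$F(x)=(x_1+b,\ x_1+b,\ x_3+a,\ x_3+a,\ 1),$$

$$g(x)=\big(-x_1,\ -x_2,\ -x_3,\ -x_4,\ \tfrac12(a^2-b^2)-x_5,\ \tfrac12(b^2-a^2)-x_5\big).$$

MFCQ holds at $\bar x=0$. The multipliers satisfy $\mu_1=\dots=\mu_4=0$ and $\mu_5+\mu_6=1$, and are parametrized by $s=\mu_5-\mu_6\in[-1,1]$. On $\mathcal C=\mathbb R^4_+\times\{0\}$,

$$\langle\Psi'_x(0,\mu)x,x\rangle=ax_1+bx_3+2ab+s(a^2-b^2).$$

The maximum over $s$ is at least $2ab+|a^2-b^2|$, which is positive for $x\ne0$. By Proposition 1(a), (8) holds and $\bar x$ is isolated.

Now take a multiplier with $s\le0$. Put $x=t(-s,\,1+s,\,0,0,0)$ with $t>0$, and change $\mu_3$ and $\mu_4$ to $t$. Then $\Psi=0$ and $\sigma=O(t^2)$, while $\|x\|\ge t/\sqrt2$. The case $s\ge0$ is symmetric.

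Thus (6) fails at every multiplier, and no convergence theorem that requires it applies. Theorem 5 does apply.

**Example 3** (Theorem 4 does not extend to quasi-variational problems.) Let $n=1$, $F(x)=x-1$ and $g(y,x)=(y,\ y-2x)$. The projection residual is $|x|$, so (8) holds at $\bar x=0$. The multipliers form the unit simplex.

Consider (4) at $(0,\mu)$, with $\mu>0$ and $\sigma=|1-\mu_1-\mu_2|>0$. A solution with $\lambda>0$ must satisfy $\lambda-\mu=(y,-y)/\sigma$ and $y=1-\mu_1-\mu_2$. Hence $\|\lambda-\mu\|=\sqrt2$. There are thus points arbitrarily close to each strictly complementary KKT pair at which (4) has no nearby solution. This is why Algorithm 1 uses (17).

**Example 4** (The restriction to $S^\circ$.) Let $F(x)=(x_1-x_2^2,\ 0)$ and $g(x)=-x_1$. The solution set is the parabola $x_1=x_2^2$, and Proposition 1(c) applies along it. At the origin, $\mathcal I=\{1\}$, $\mathcal J=\emptyset$, and $G(x)=(x_1-x_2^2,\ 0,\ -x_1)$ violates (14). Here $S^\circ$ is the parabola without the origin.

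Finally, Theorem 4 does not contain the convergence theorem of [9], which needs no strict complementarity. Under (5) alone, it is Algorithm 1 to which our results apply. The neighborhoods in Theorem 4 also depend on the multiplier, and may shrink as a critical multiplier is approached.
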